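# NORMALIZED FIRST PASSAGE PRIORS AND CLUSTERING BY CONDITIONALLY I.I.D. LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lijoi, Mena and Prünster obtained the one-step predictive distribution and the law of the number of components for the normalized inverse Gaussian (N-IG) process. We strengthen both results to a joint representation for any number of future observations. We prove it for every prior with diffuse base measure that is obtained by normalizing the first passage times of a Lévy process having no positive jumps, nonnegative mean and unbounded variation. Given any sample, the next m observations are clustered by m conditionally independent and identically distributed links, whose mixing law is explicit. In particular, the number of new components is exactly a binomial mixture. Conversely, a homogeneous normalized random measure that has such a representation for all sample sizes and all total masses belongs to this class. Among σ-stable Poisson–Kingman priors, the representation holds for all sample sizes if and only if σ ≥ 1/2.

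*Key words:* Bayesian nonparametrics; Mixture model; Number of components; Poisson–Kingman partition; Predictive distribution; Random forest.

## 1. INTRODUCTION.

In a hierarchical mixture, the clustering of the latent variables is governed by a discrete random probability measure. Lijoi, Mena and Prünster (2005), henceforth LMP, proposed the N-IG process for this role. Their Propositions 3 and 4 give its predictive weights and the law p(k|n) of the number $K_n$ of components, through alternating sums of incomplete gamma functions.

Formulas of this kind are now available more widely. For generalized gamma and Gibbs-type priors, the law of $K_n$ and that of the number of new components in a further sample involve generalized factorial coefficients. See Gnedin and Pitman (2006) and Lijoi, Mena and Prünster (2007a, 2007b). For an arbitrary normalized random measure one has integrals summed over partitions, as in Pitman (2003) and James, Lijoi and Prünster (2009). A recent survey is Lijoi, Prünster and Zhang (2026).

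We show that a simple probabilistic structure lies behind the formulas of LMP. For instance, under the N-IG process with total mass a,

$$K_n\ \overset{d}{=}\ 1+\mathrm{Binomial}\Big(n-1,\ \frac{2a}{a+\sqrt{a^2+2T\Gamma_n}}\Big),\tag{1}$$

where T is inverse Gaussian and $\Gamma_n$ is an independent gamma variable with shape n and unit scale. Our main results, Propositions 2 and 3, go beyond (1). They represent the entire partition, allow conditioning on any observed sample, and identify exactly the Lévy measures for which the representation holds at every total mass. These form an infinite-dimensional class, in which the N-IG process is the Brownian case.

The closest earlier ideas come from the theory of the additive coalescent. Random forests with multiplicative weights are studied by Pitman (2001), and their scaling limits by Aldous and Pitman (2000). Miermont (2001) relates the additive coalescent to first passage subordinators, and Bertoin (2002) uses such subordinators to describe eternal solutions of the additive coagulation equation. We borrow this pairing of forests with first passage times. To our knowledge, the exact finite-sample representation, its predictive form and its converse are new.

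Section 2 describes the link distribution. Section 3 defines the priors and states the main results. Section 4 treats the number of components and the N-IG case, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. THE LINK DISTRIBUTION.

Let π be a partition of {1,…,n} into k clusters, the first of which contains 1. Let I = {n+1,…,n+m} be a set of new items, and let

$$q=\big(q_0;\ q_1^*,\dots,q_k^*;\ q_i,\ i\in I\big)$$

be a probability vector. Each new item draws one link, independently of the others and from this same distribution. The link points to an origin with probability $q_0$, to the j-th old cluster with probability $q_j^*$, and to the new item i with probability $q_i$. An item may point to itself.

Each item that points to the origin founds a new cluster. Every other item follows the links until it meets a founder or an old cluster, and joins the corresponding cluster. If it enters a cycle instead, it joins the first old cluster. This treatment of cycles is in the spirit of the proof of Cayley's formula by Joyal (1981).

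The outcome is a partition π′ of {1,…,n+m} extending π. We call its law $\ell_q$ a *link distribution*. A law of the form $E\,\ell_q$, with q random, is a *link mixture*. Write $q_A=\sum_{i\in A}q_i$. The following is a form of the classical Cayley–Hurwitz expansion (see Pitman, 2001).

**Proposition 1.** *Suppose π′ adds the sets $A_1,\dots,A_k$ to the old clusters and has new clusters $B_1,\dots,B_l$. Then*

$$\ell_q(\pi')=(q_1^*+q_{A_1})^{|A_1|}\ \prod_{j=2}^k q_j^*(q_j^*+q_{A_j})^{|A_j|-1}\ \prod_{j=1}^l q_0\,q_{B_j}^{|B_j|-1},\tag{2}$$

*where a factor with $A_j=\emptyset$ equals 1. The number of new clusters is Binomial$(m,q_0)$.*

When n = 1 there is no information in π, and one obtains a law on the partitions of {1,…,m+1}. Writing $q_1$ for $q_1^*$, and |π′| for the number of clusters, (2) becomes

$$\ell_q(\pi')=q_0^{|\pi'|-1}\prod_{B\in\pi'}q_B^{|B|-1}.\tag{3}$$

When we call an unconditional partition law a link mixture, we mean this case.

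## 3. NORMALIZED FIRST PASSAGE PROCESSES.

**3.1. Definition.** Let ξ be a subordinator without drift or killing, whose Lévy measure ν has infinite mass. Put

$$\psi(u)=\int(1-e^{-uv})\,\nu(dv),\qquad \mu_j(u)=\int v^je^{-uv}\,\nu(dv),\qquad \Psi=\psi^{-1}.$$

Both ψ and Ψ are increasing analytic bijections of (0,∞).

Let α be a diffuse measure with total mass a ∈ (0,∞), and set $T=\xi_a$. The homogeneous normalized random measure $\tilde P$ has as weights the jumps of ξ on [0,a] divided by T. Its atoms are independent of the weights and i.i.d. from α/a. A sample $X^{(n)}=(X_1,\dots,X_n)$ from $\tilde P$ induces, through its ties, a partition $\Pi_n$ with $K_n$ clusters.

We also allow the underlying probability to be reweighted by h(T), where h ≥ 0 and E h(T) = 1. This gives a Poisson–Kingman prior (Pitman, 2003), which we call the *(ν,a,h) prior*. The choice h ≡ 1 leaves $\tilde P$ unchanged. We denote by $p_h(\pi)$ the probability that $\Pi_n=\pi$.

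We say that ν is of *first passage type* if Ψ″ is completely monotone. Since Ψ′ > 0, this means that Ψ′ is a Bernstein function, or equivalently that

$$\Psi(s)=bs+\frac{\gamma}{2}s^2+\int_0^\infty(e^{-sz}-1+sz)\,\eta(dz),\tag{4}$$

with b, γ ≥ 0 and $\int(z\wedge z^2)\,\eta(dz)<\infty$.

Every function (4) with Ψ′(∞) = ∞ occurs. Indeed, it is the Laplace exponent of a Lévy process with no positive jumps, nonnegative mean and unbounded variation, and the first passage times of that process form a subordinator with exponent $\Psi^{-1}$ (Bertoin, 1996, Theorem VII.1). Examples are:

- $\Psi(s)=s+s^2/2$, which gives the N-IG process;
- $\Psi(s)=(1+s)^{1/\sigma}-1$ with 1/2 ≤ σ < 1, which gives the normalized generalized gamma process;
- $\Psi(s)=(1+s)\log(1+s)$ and $\Psi(s)=s+s^2/2+s^2/(1+s)$.

**3.2. Predictive distributions.** For any ν and s, λ > 0, define

$$R_\lambda(s)=\frac{s-\lambda}{\Psi(s)-\Psi(\lambda)},\qquad R_\lambda(\lambda)=\frac1{\Psi'(\lambda)}.$$

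In the first passage case this is, up to a constant, a Wiener–Hopf factor of the Lévy process. As checked in A.2, there are then measures M on $[0,\infty)^2$ and $G_1$ on [0,∞) such that

$$R_\lambda(s)=\int e^{-sx-\lambda x'}M(dx,dx'),\qquad \frac1{\Psi'(s)}=\int e^{-sy}\,G_1(dy).\tag{5}$$

Set $G_1^-=\delta_0$ and, recursively,

$$G_{j+1}^-(dy)=y\,G_j(dy),\qquad G_{j+1}=G_1*G_{j+1}^-.$$

Consider a sample whose partition π has cluster sizes $n_1,\dots,n_k$. Let ω collect variables $y_1,\dots,y_k$ and pairs $(x_i,x_i')$, i ∈ {0}∪I. Put

$$\Omega=G^-_{n_1}\otimes G_{n_2}\otimes\cdots\otimes G_{n_k}\otimes M^{\otimes(m+1)},$$

$$D=a+\sum_j y_j+\sum_i x_i,\qquad w=D+\sum_i x_i'.$$

To ω we attach the probability vector

$$q_0=\frac aD,\qquad q_1^*=\frac{y_1+x_0}D,\qquad q_j^*=\frac{y_j}D\ \ (j\ge2),\qquad q_i=\frac{x_i}D\ \ (i\in I).\tag{6}$$

**Proposition 2.** *Let ν be of first passage type. Under every (ν,a,h) prior, for all n, m ≥ 1, the law of $\Pi_{n+m}$ given $X^{(n)}$ is a link mixture. One may take q as in (6), where (ω,t) has the probability distribution*

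$$\frac{a^k}{p_h(\pi)}\ D^m\ \frac{h(t)}{t^{n+m}}\ P(\xi_w\in dt)\ \Omega(d\omega).\tag{7}$$

Here $P(\xi_w\in dt)$ refers to the original subordinator. The case m = 1 is the one-step predictive rule, and the case n = 1 is the prior law of the partition. Thus Proposition 2 covers the quantities in both Proposition 3 and Proposition 4 of LMP.

**3.3. A characterization.** The assumption on ν in Proposition 2 cannot be weakened.

**Proposition 3.** *For a Lévy measure ν as in Section 3.1, the following are equivalent.*

*(i) ν is of first passage type.*

*(ii) For all a, h, n and m, the law of $\Pi_{n+m}$ given $X^{(n)}$ is a link mixture.*

*(iii) With h ≡ 1, the law of $\Pi_n$ is a link mixture for all n ≥ 2 and all a in some unbounded set.*

In (iii) nothing is assumed about the mixing laws, or about how they vary with n and a.

**3.4. Relation to stable Poisson–Kingman priors.** Take $\psi(u)=u^\sigma$ with 0 < σ < 1. The choice $h(t)\propto e^{-t}$ gives the normalized generalized gamma process, and $h(t)\propto t^{-\theta}$ with θ > −σ gives the Pitman–Yor process. In this family the converse holds for each individual prior, and the N-IG index σ = 1/2 is the boundary.

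**Proposition 4.** *Let $\psi(u)=u^\sigma$.*

*(a) If σ ≥ 1/2, the conclusion of Proposition 2 holds for every a and h.*

*(b) If σ < 1/2, there is an $n_0$, depending only on σ, such that the law of $\Pi_n$ is not a link mixture for any $n\ge n_0$, a and h.*

*(c) If σ < 1/2 and $h(t)\propto e^{-t}$, then for every sufficiently large n there is an $a_n$ such that $K_n-1$ is not a mixture of Binomial(n−1,·) laws when $a>a_n$.*

## 4. THE NUMBER OF COMPONENTS.

**4.1. General first passage priors.** Let $L=K_{n+m}-K_n$ be the number of new components among m further observations.

**Proposition 5.** *Let ν be of first passage type.*

*(a) Under every (ν,a,h) prior, with $q_0$ given by (6) and (7),*

$$P(L=l\mid X^{(n)})=\binom ml E\big[q_0^{\,l}(1-q_0)^{m-l}\big].$$

*(b) If h ≡ 1, then*

$$p(k|n)=\binom{n-1}{k-1}\frac{a^k}{\Gamma(n)}\int_0^\infty\Psi(\lambda)^{n-1}\Psi'(\lambda)\,e^{-a\lambda}\,\Big[(-\partial_s)^{n-k}R_\lambda(s)^n\Big]_{s=\lambda}d\lambda.\tag{8}$$

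*(c) Let $\bar p(l)$ be the predictive probability of {L = l} under a Dirichlet process with any total mass ā. For m ≥ 2, the ratio $P(L=l\mid X^{(n)})/\bar p(l)$ is strictly log-convex on {0,…,m}.*

Formula (8) uses only Ψ, so it applies when neither ν nor ψ is explicit. By (c), the values of L that are more probable under the Dirichlet process always form an interval. This agrees with the shapes that LMP observed when comparing the two priors with matched modes.

In a hierarchical mixture, future latent variables are independent of the data given $X^{(n)}$. Hence the posterior predictive law of L is a binomial mixture for any kernel and any data.

**4.2. The N-IG process.** Here $R_\lambda(s)=2/(2+s+\lambda)$. With y = 1+λ, formula (8) reads

$$p(k|n)=\binom{2n-k-1}{n-1}\frac{a^ke^a}{2^{2n-k-1}\Gamma(k)}\int_1^\infty(y^2-1)^{n-1}y^{k+1-2n}e^{-ay}\,dy.$$

Expanding $(y^2-1)^{n-1}$ gives the alternating sum of LMP. The mixing law (7) also simplifies.

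**Proposition 6.** *Under the N-IG process, the vector q of Proposition 2 can be generated as follows.*

1. *If n ≥ 2, draw (Y,T) from the density on $(0,\infty)^2$ proportional to*
$$y^{2n-k-2}\,t^{-n-1/2}\exp\Big\{-\frac{(a+y)^2}{2t}-\frac t2\Big\}.$$
*If n = 1, set Y = 0 and draw T from the inverse Gaussian density $a(2\pi t^3)^{-1/2}e^{-(t-a)^2/(2t)}$.*

2. *Draw an independent gamma variable $\Gamma_{m+1}$ with shape m+1 and unit scale. Set V = a+Y and $W=\sqrt{V^2+2T\Gamma_{m+1}}$.*

3. *Split Y into $y_1,\dots,y_k$ with Dirichlet$(2n_1-2,\,2n_2-1,\dots,2n_k-1)$ proportions, a zero parameter giving a zero share. Split (W−V)/2 into the m+1 values $x_i$ with Dirichlet(1,…,1) proportions. The two vectors of proportions are independent of each other and of steps 1 and 2.*

4. *Use (6), with D = (V+W)/2.*

*In particular, given $X^{(n)}$, L is distributed as Binomial$\big(m,\,2a/(V+W)\big)$, and (1) holds.*

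The pair (Y,T) does not depend on m. An N-IG partition of n items can be simulated exactly from one inverse Gaussian variable, n exponential variables and n−1 links, without evaluating any predictive weight.

## 5. CONCLUDING REMARKS.

The clustering formulas of the N-IG process are instances of a representation by conditionally i.i.d. links. When required at all total masses, this representation characterizes the first passage class.

Two stronger converses remain open. We do not know whether a single value of a suffices in Proposition 3(iii), although it does in the stable family. Nor do we know whether the binomial mixture property alone, required for every prior built on ν, forces ν to be of first passage type. Proposition 4(c) settles this only for stable ν. Finally, our results concern prior and predictive laws, and make no assertion about the posterior of $K_n$ itself in a mixture model.

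## APPENDIX: PROOFS

We use two identities that are valid for every ν. In the first, expectation is taken before reweighting. If π has cluster sizes $n_1,\dots,n_k$, the Palm formula for the Poisson process of jumps gives (see Pitman, 2003)

$$E\big[T^ne^{-uT}\,1\{\Pi_n=\pi\}\big]=a^ke^{-a\psi(u)}\prod_{j=1}^k\mu_{n_j}(u),\qquad u>0.\tag{9}$$

Integrating against $u^{n-1}du/\Gamma(n)$ yields $p_h(\pi)$ for h ≡ 1.

The second is a form of Lagrange inversion. Put $g_j(s)=\mu_j(\Psi(s))$. Since $\mu_1=\psi'$ and $\mu_j'=-\mu_{j+1}$,

$$\Psi'g_1=1,\qquad \Psi'g_{j+1}=-g_j'.\tag{10}$$

For λ = ψ(u), j ≥ 1 and i ≥ 0,

$$\mu_{j+i}(u)=\Big[(-\partial_s)^i\big\{\Psi'(s)\,g_j(s)\,R_\lambda(s)^{i+1}\big\}\Big]_{s=\lambda}.\tag{11}$$

Indeed, the locally conformal substitution v = Ψ(s) gives

$$\frac{\mu_j^{(i)}(u)}{i!}=\operatorname*{Res}_{v=u}\frac{\mu_j(v)}{(v-u)^{i+1}}=\operatorname*{Res}_{s=\lambda}\frac{\Psi'(s)\,g_j(s)\,R_\lambda(s)^{i+1}}{(s-\lambda)^{i+1}}.$$

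### A.1 Proof of Proposition 1.

Direct the edges of a rooted tree toward the root, and give the tree the weight $\prod_v z_v^{\mathrm{indegree}(v)}$. Cayley's expansion states that the trees on a set S rooted at r have total weight $z_r(\sum_{v\in S}z_v)^{|S|-2}$, read as 1 if |S| = 1.

The outcome is π′ exactly when the following three conditions hold.

- The items of $A_1$ point, in any manner, to $A_1$ or to the first old cluster.
- For j ≥ 2, the links from $A_j$ form a tree rooted at the j-th old cluster.
- The links from each $B_j$ form a tree on $B_j$ whose root points to the origin.

These conditions concern disjoint sets of independent links. Cayley's expansion, summed over the root in the last case, gives (2). New clusters correspond one-to-one to links pointing to the origin, so their number is binomial. □

### A.2 Proof of Proposition 2.

We first justify (5). By (4),

$$\frac1{R_\lambda(s)}=\int_0^1\Psi'\big(rs+(1-r)\lambda\big)\,dr=b+\frac\gamma2(s+\lambda)+\int_0^\infty\!\!\int_0^1\big(1-e^{-srz-\lambda(1-r)z}\big)\,dr\,z\,\eta(dz).$$

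As a function of (s,λ), this is the Laplace exponent of a bivariate subordinator killed at rate b. Its reciprocal is therefore the Laplace transform of the potential measure of that subordinator, which we take as M. Setting λ = s shows that $G_1$ can be taken as the image of M under (x,x′) ↦ x+x′. By (10) and induction, $G_j$ has Laplace transform $g_j$, and $G_j^-$ has Laplace transform $\Psi'g_j$.

Fix u > 0 and let λ = ψ(u). Let $M_\lambda$ be the x-marginal of $e^{-\lambda(x+x')}M(dx,dx')$. Differentiating Laplace transforms under the integral sign turns (11) into

$$\mu_{j+i}(u)=\int(y+x_0+\dots+x_i)^i\,e^{-\lambda y}\,G_j^-(dy)\,M_\lambda^{\otimes(i+1)}(dx).\tag{12}$$

For i ≥ 1, apply (12) with (j,i) replaced by (j+1,i−1), and then by (1,i−1). This gives

$$\mu_{j+i}(u)=\int y\,(y+x_1+\dots+x_i)^{i-1}e^{-\lambda y}\,G_j(dy)\,M_\lambda^{\otimes i}(dx),\tag{13}$$

$$\mu_i(u)=\int(x_1+\dots+x_i)^{i-1}\,M_\lambda^{\otimes i}(dx).\tag{14}$$

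Formula (13) also holds for i = 0 with the polynomial factor read as 1, because $g_j(\lambda)=\mu_j(u)$.

Let π′ be as in Proposition 1, and write (9) for π′. Use (12) for the first old cluster, (13) for the other old clusters, and (14) for the new ones. These integrals involve disjoint sets of coordinates of ω, and together they involve all of them. By (2) and (6), the product of their polynomial factors, multiplied by $a^l$, equals $D^m\ell_q(\pi')$. The exponential factors, including $e^{-a\lambda}$, multiply to $e^{-\lambda w}$. Thus

$$E\big[T^{n+m}e^{-uT}\,1\{\Pi_{n+m}=\pi'\}\big]=a^k\int D^m\,\ell_q(\pi')\,e^{-w\psi(u)}\,\Omega(d\omega).$$

Now $e^{-w\psi(u)}=Ee^{-u\xi_w}$, and both sides are finite for all u > 0. Uniqueness of Laplace transforms gives

$$E\big[T^{n+m}1\{\Pi_{n+m}=\pi'\};\,T\in dt\big]=a^k\int D^m\,\ell_q(\pi')\,P(\xi_w\in dt)\,\Omega(d\omega).$$

Integrate $h(t)t^{-n-m}$ and divide by $p_h(\pi)$, which is positive because $\tilde P$ has infinitely many atoms. It follows that $p_h(\pi')/p_h(\pi)$ is the integral of $\ell_q(\pi')$ with respect to (7). Summing over π′ shows that (7) has mass one.

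Finally, the distinct sample values are i.i.d. and independent of the partitions. Conditioning on $X^{(n)}$ is therefore the same, for this purpose, as conditioning on $\Pi_n$. □

### A.3 Proof of Proposition 3.

Proposition 2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is the case of a sample of size one. Assume (iii). With λ = ψ(u), put

$$\Lambda(u)=u\psi'(u),\qquad \beta_d(u)=(-1)^d\,\frac{R_\lambda^{(d)}(\lambda)}{R_\lambda(\lambda)},$$

the derivatives being taken in s. Then $\beta_0=1$ and $\beta_1=\Psi''(\lambda)/\{2\Psi'(\lambda)\}>0$. By concavity of ψ, we have Λ(u) ≤ λ.

Define a linear functional on polynomials by $\mathcal B_u[\prod_i z_i^{d_i}]=\prod_i\beta_{d_i}(u)$. For a partition π of {1,…,n}, put $H_\pi(z)=\prod_{B\in\pi}z_B^{|B|-1}$. By (11) with j = 1 and Leibniz's rule,

$$\prod_{B\in\pi}\mu_{|B|}(u)=\psi'(u)^n\,\mathcal B_u[H_\pi].\tag{15}$$

*Step 1: a spanning property.* Let 1 ≤ r ≤ n/2. We claim that the symmetrizations of the $H_\pi$ with |π| = n−r span the symmetric homogeneous polynomials of degree r in n variables.

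Let $\kappa_1+\dots+\kappa_l=r$ be an integer partition. Since r+l ≤ n, there is a π with clusters of sizes $\kappa_1+1,\dots,\kappa_l+1$ and n−r−l singletons. It has n−r clusters. In $H_\pi$, monomials with exactly l distinct variables occur, have positive coefficients, and have exponents $\kappa_1,\dots,\kappa_l$. All other monomials involve more than l variables. Downward induction on l, starting from l = r, proves the claim.

*Step 2: an integrated inequality.* Suppose the law of $\Pi_n$ is a link mixture. Since $\Pi_n$ is exchangeable, we may apply a uniform random permutation to $q_1,\dots,q_n$ in (3). Then

$$F\mapsto E\big[q_0^{\,n-r-1}F(q_1,\dots,q_n)\big]$$

is a permutation-invariant functional on homogeneous polynomials of degree r. At $H_\pi$ with |π| = n−r it takes the value $P(\Pi_n=\pi)$.

The functional $\mathcal B_u$ is also permutation-invariant. By (9), (15) and Step 1, every F of degree r ≤ n/2 therefore satisfies

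$$E\big[q_0^{\,n-r-1}F(q_1,\dots,q_n)\big]=\frac{a^{n-r}}{\Gamma(n)}\int_0^\infty\Lambda(u)^ne^{-a\psi(u)}\,\mathcal B_u[F]\,\frac{du}u.\tag{16}$$

The integral converges absolutely for every a > 0, because its integrand is a finite linear combination of the integrands of partition probabilities. For a in the set in (iii), it is nonnegative whenever F ≥ 0 on the nonnegative orthant.

*Step 3: localization.* For c > 0, let $f_c=\Lambda e^{-c\psi}$. This function is positive and continuous. It vanishes at 0 and at ∞ because Λ ≤ ψ, so it attains its maximum.

If c < c′, every maximizer of $f_{c'}$ is at most every maximizer of $f_c$. The intervals spanned by the sets of maximizers thus have disjoint interiors. Hence, outside a countable set of values of c, the maximizer $u_c$ is unique. Fix such a c.

Let F be homogeneous of degree r ≥ 1 and nonnegative on the orthant. We show that

$$\mathcal B_{u_c}[F]\ge0.\tag{17}$$

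Choose $n_0\ge2r$ at least as large as the number of variables in F. The function $\varphi(u)=f_c(u)^{n_0}\mathcal B_u[F]/u$ is continuous, and it is integrable by Step 2 with total mass $n_0c$. Let a → ∞ within the set in (iii), and put n = ⌊a/c⌋ and ϑ = a−nc ∈ [0,c). By (16),

$$\int_0^\infty f_c(u)^{n-n_0}e^{-\vartheta\psi(u)}\varphi(u)\,du\ge0.$$

Suppose $\varphi(u_c)<0$, and choose a compact neighborhood J of $u_c$ on which φ < 0. The supremum $s_1$ of $f_c$ outside J is less than $f_c(u_c)$. On a smaller neighborhood, $f_c\ge s_2$ for some $s_2>s_1$. The last integral is then at most

$$-Cs_2^{\,n-n_0}+s_1^{\,n-n_0}\int|\varphi|,$$

with C > 0 independent of a. This is negative for large a, a contradiction. So (17) holds.

*Step 4: complete monotonicity of $R_\lambda$.* Let $u=u_c$ and λ = ψ(u). Let $\sum_{j=0}^dc_jx^j$ be a polynomial that is nonnegative on [0,∞), with d ≥ 1. Apply (17) to

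$$F_N=\sum_{j=0}^dc_j\,z_1^{\,j}\Big(\frac{z_2+\dots+z_{N+1}}{N\beta_1}\Big)^{d-j},$$

which is homogeneous and nonnegative on the orthant. In the expansion of a fixed power of $z_2+\dots+z_{N+1}$, the terms with a repeated variable form a fraction O(1/N). Hence $\mathcal B_u[F_N]\to\sum_jc_j\beta_j$, and this sum is nonnegative.

By the solution of the Stieltjes moment problem, there is a probability measure ρ on [0,∞) with moments $\beta_d$. The Taylor series of $z\mapsto R_\lambda(\lambda-z)/R_\lambda(\lambda)$ is $\sum_d\beta_dz^d/d!$. Its coefficients are nonnegative and $R_\lambda$ is analytic on (0,∞), so by Pringsheim's theorem its radius of convergence is at least λ. Thus

$$\frac{R_\lambda(s)}{R_\lambda(\lambda)}=\int e^{(\lambda-s)x}\rho(dx)\tag{18}$$

for 0 < s ≤ λ, and by analyticity for all s > 0. Hence $R_\lambda$ is completely monotone.

*Step 5: the points $u_c$ tend to infinity.* Let s ↓ 0 in (18). Since $R_\lambda(0+)=\lambda/u$ and $R_\lambda(\lambda)=\psi'(u)$, Jensen's inequality gives

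$$\frac\lambda{\Lambda(u)}\ge e^{\lambda\beta_1}\ge e\lambda\beta_1.$$

So $\beta_1\le1/\{e\Lambda(u)\}$. On the other hand, $\log f_c=\log\Psi(\lambda)-\log\Psi'(\lambda)-c\lambda$ is stationary at the maximizer. Therefore

$$c=\frac1{\Lambda(u)}-2\beta_1\ge\frac{1-2/e}{\Lambda(u)}\ge\frac{1-2/e}{\lambda}.$$

As c ↓ 0 outside the exceptional countable set, both λ and u = Ψ(λ) tend to infinity.

*Step 6: conclusion.* For s < λ,

$$\frac{u^2}\lambda R_\lambda(s)=u\Big(1-\frac s\lambda\Big)+\Psi(s)\,\frac{1-s/\lambda}{1-\Psi(s)/u}.$$

The first term on the right is affine in s. For fixed s > 0 and d ≥ 2, the d-th derivative of the second term tends to $\Psi^{(d)}(s)$ as λ, u → ∞. By Steps 4 and 5, $(-1)^d\Psi^{(d)}(s)\ge0$ for all d ≥ 2. This is (i). □

### A.4 Proof of Proposition 4.

(a) For 1/2 ≤ σ < 1, the second derivative of $\Psi(s)=s^{1/\sigma}$ is completely monotone.

(b) Since $\mu_j(u)=u^{\sigma-j}\mu_j(1)$, formula (9) and uniqueness of Laplace transforms show that

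$$p_h(\pi)=V_{n,k}\prod_j\mu_{n_j}(1)$$

for some constants $V_{n,k}>0$. Suppose the law of $\Pi_n$ is a link mixture, and let 1 ≤ d ≤ n/2. Symmetrize q as in Step 2 of A.3. Then (15) and Step 1 give

$$0\le E\big[q_0^{\,n-d-1}q_1^d\big]=V_{n,n-d}\,\sigma^n\beta_d(1).$$

It therefore suffices to find d with $\beta_d(1)<0$, and to take $n_0=2d$.

If there were no such d, Pringsheim's theorem would make $R_1(s)$ a power series in 1−s with nonnegative coefficients on (0,1). In particular $R_1'''\le0$ there. But, with τ = 1/σ > 2,

$$R_1(s)=\frac{1-s}{1-s^\tau}=1-s+s^\tau-s^{\tau+1}+s^{2\tau}-\cdots.$$

Hence $R_1'''(s)\sim\tau(\tau-1)(\tau-2)s^{\tau-3}>0$ as s ↓ 0, a contradiction.

(c) This prior coincides with the one having $\psi(u)=(1+u)^\sigma-1$ and h ≡ 1. Let $[x^n]$ denote coefficient extraction, and put

$$c_k=\frac1k\,[x^n]\big\{1-(1-x)^\sigma\big\}^k,\qquad I_k=\int_0^\infty u^{n-1}(1+u)^{k\sigma-n}e^{-a\{(1+u)^\sigma-1\}}du.$$

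Summing the partition probabilities by the exponential formula gives

$$r_k:=\frac{p(k|n)}{\binom{n-1}{k-1}}=\frac n{\Gamma(n)}\,a^k\,(n-k)!\,c_k\,I_k.$$

For a binomial mixture, the Cauchy–Schwarz inequality gives $r_1r_3\ge r_2^2$. For fixed n, the integrals $I_k$ concentrate at u = 0 as a → ∞, so their ratios tend to 1. Consequently

$$\frac{r_1r_3}{r_2^2}\longrightarrow\frac{n-1}{n-2}\cdot\frac{c_1c_3}{c_2^2}.\tag{19}$$

Let $d_j=-j^{-1}[x^n](1-x)^{j\sigma}$. Then $c_1=d_1$, $c_2=d_1-d_2$ and $c_3=d_1-2d_2+d_3$, so that $c_1c_3-c_2^2=d_1d_3-d_2^2$. As n → ∞, $n^{1+j\sigma}d_j\to\sigma/\Gamma(1-j\sigma)$. Moreover,

$$\frac1{\Gamma(1-\sigma)\Gamma(1-3\sigma)}<\frac1{\Gamma(1-2\sigma)^2}.$$

For σ < 1/3 this follows from strict log-convexity of Γ. For 1/3 ≤ σ < 1/2 the left side is nonpositive. Hence $c_1c_3/c_2^2=1-\{C+o(1)\}n^{-2\sigma}$ with C > 0. Since 2σ < 1, the limit in (19) is less than 1 for all large n. □

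### A.5 Proof of Proposition 5.

Part (a) follows from Propositions 1 and 2.

For (b), the case n = 1 is immediate. Otherwise apply (a) to a sample of size one and n−1 further items. By (7),

$$p(k|n)=\binom{n-1}{k-1}a^k\int\Big(\sum_ix_i\Big)^{n-k}E[\xi_w^{-n}]\ dM^{\otimes n}.$$

Insert $E[\xi_w^{-n}]=\Gamma(n)^{-1}\int_0^\infty u^{n-1}e^{-w\psi(u)}du$, substitute u = Ψ(λ), and use (5). This gives (8).

For (c), part (a) and the Cauchy–Schwarz inequality show that the positive sequence $P(L=l\mid X^{(n)})/\binom ml$ is log-convex. Under the Dirichlet process, L is a sum of independent Bernoulli variables with odds ā/(n+i), 0 ≤ i < m. So $\bar p(l)$ is proportional to the l-th elementary symmetric function of these distinct positive numbers. By Newton's inequalities, $\bar p(l)/\binom ml$ is strictly log-concave. Dividing the two sequences proves the claim. □

### A.6 Proof of Proposition 6.

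Here Ψ′(s) = 1+s, and M is the measure $2e^{-2x}dx$ placed on the diagonal x′ = x. Up to constants, $G_j(dy)=y^{2j-2}e^{-y}dy$ and, for j ≥ 2, $G_j^-(dy)=y^{2j-3}e^{-y}dy$.

Put $Y=\sum_jy_j$, $S=\sum_ix_i$, V = a+Y and W = w = V+2S. Then D = V+S = (V+W)/2. The factors multiplying Ω in (7) depend on ω only through Y and S. Hence the two vectors of proportions have the stated Dirichlet laws, and are independent of each other and of (Y,S,t).

The density of $\xi_W$ is $W(2\pi t^3)^{-1/2}\exp\{W-W^2/(2t)-t/2\}$. Also $e^{-Y-2S}e^{W}=e^a$ and $SD=(W^2-V^2)/4$. For n ≥ 2, the density of (Y,W,t) under (7) is therefore proportional to

$$Y^{2n-k-2}\,(W^2-V^2)^m\,W\,t^{-n-m-3/2}\exp\Big\{-\frac{W^2}{2t}-\frac t2\Big\},\qquad W>V.$$

Replace W by $g=(W^2-V^2)/(2t)$, so that W dW = t dg. The density becomes proportional to

$$Y^{2n-k-2}\,t^{-n-1/2}\exp\Big\{-\frac{V^2}{2t}-\frac t2\Big\}\cdot g^me^{-g}.$$

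This is the law described in steps 1 and 2. For n = 1 we have Y = 0, and the same computation holds without the factor in Y. It leaves the stated inverse Gaussian density for t.

Finally, $q_0=a/D=2a/(V+W)$. A sample of size one with n−1 further items gives (1). □
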